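# Universal Comparison Theorems for Higher Order Persistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roof duality extends to higher order energies through quadratizations and through bisubmodular relaxations. An energy has infinitely many of each, and they fix different variables. Shekhovtsov showed that one linear programming method dominates certain families of them that are built term by term. We ask whether one method can dominate all of them.

We prove that every quadratization, and every bisubmodular or $k$-submodular relaxation with any auxiliary variables, is dominated by the linear relaxation that makes the terms around each node jointly consistent. This gives a polynomial time dominating method when these neighborhoods have bounded treewidth. Without a structural assumption the answer is negative already for cubic pseudo-Boolean energies. No polynomial time method dominates all bisubmodular relaxations unless P = NP. Unconditionally, a dominating linear relaxation has size $2^{n^{\Omega(1)}}$, and a dominating semidefinite relaxation has superpolynomial size.

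## 1 Introduction

Minimizing a sum of low order functions of discrete variables is NP-hard, but a part of an optimal labeling can often be found quickly. Such a partial assignment is called *persistent*. For quadratic functions of binary variables the standard tool is roof duality, also known as QPBO [10]. It solves a half-integral relaxation and keeps the integer coordinates.

There are two established ways to carry this to higher order. One rewrites the energy as the minimum of a quadratic function over auxiliary variables [5, 13]. The other extends the energy to a bisubmodular function of half-integral points [15, 16]. In both cases the outcome depends on a choice from an infinite family. This raises the following question.

> *Is there one tractable method that fixes every variable that any of these choices would fix?*

Such a method need not find the best choice. It only has to do at least as well, and to be correct on every input.

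**Related Work.** The question comes from the comparison theorems of Shekhovtsov [23]. He attaches a persistency criterion to every polyhedral relaxation and shows how to find the largest assignment that it certifies. The criterion of the full local relaxation (FLP) covers quadratizations composed of certain local steps, including [5, 13]. The criterion of the basic relaxation (BLP) covers sums of bisubmodular terms on the hypergraph of the energy [23, §4.6–4.7 and Table 3]. Both proofs work term by term. They do not apply to a relaxation that is valid only because different terms cancel. Later work made the method fast [24]. Linear relaxations before and after a pairwise reduction are also compared in [19].

For quadratic binary energies, Kolmogorov [16, Theorem 11] showed that the roof dual is pointwise the largest bisubmodular relaxation. The multilabel analogues, $k$-submodular relaxations, are studied in [8, 12, 14]. On the negative side, submodularity of a quartic polynomial is hard to recognize [6], and strengthening the stable set relaxation generally destroys the persistency of its integer coordinates [20]. Neither fact rules out a dominating method.

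**Contribution.** We answer the question as follows.

| Energies | Method dominating all half-integral relaxations |
|---|---|
| arbitrary | the star relaxation, in general of exponential size (Theorem 2.3) |
| hyperedges meet in at most one node | BLP, and only on such hypergraphs (Corollary 2.4) |
| links of bounded treewidth | a local relaxation of polynomial size (Corollary 2.5) |
| all cubic binary energies | not FLP (Theorem 3.3); none in polynomial time unless P = NP (Theorem 3.5); no small LP or SDP (Theorem 3.6) |

The positive results allow any number of labels and any auxiliary variables. The negative results use two labels and no auxiliary variables.

**Outline.** The comparison theorems are in §2 and their limits are in §3. Open questions are in §4. The remaining proofs are in Appendix A.

### 1.1 Notation

The bracket $[\cdot]$ is 1 if its argument is true and 0 otherwise. We write $r_+=\max(r,0)$, $S+s=S\cup\{s\}$, and $\operatorname{avg}$ for a uniform average. Norms of a linear form are norms of its coefficient vector.

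### 1.2 Energies and Improving Mappings

We use the framework of [23]. The hypergraph $(\mathcal V,\mathcal E)$ contains $\varnothing$ and all singletons. Node $s$ has a finite set $\mathcal X_s$ of at least two labels, and $\mathcal X=\prod_s\mathcal X_s$. The energy is
$$E_f(x)=\sum_{c\in\mathcal E}f_c(x_c)=\langle f,\delta(x)\rangle,\qquad \delta(x)_c(x'_c)=[x_c=x'_c].$$

A relaxation is a convex set $\Lambda\supset\delta(\mathcal X)$. The BLP polytope consists of the families of probability distributions $(\mu_c)_{c\in\mathcal E}$ in which $\mu_s$ is a marginal of $\mu_c$ for all $s\in c$. For FLP, the set $\mathcal E$ is closed under subsets and $\mu_d$ is a marginal of $\mu_c$ for all $d\subset c$.

A partial assignment $y_A$ defines the *overwrite* $p(x)=x[A\leftarrow y]$. Its linear extension $P$ is given by $(P^{\mathsf T}f)_c(x_c)=f_c(p(x)_c)$. The overwrite is *$\Lambda$-improving* if
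$$\langle f,P\mu\rangle\le\langle f,\mu\rangle\qquad\text{for all }\mu\in\Lambda .$$
It is *strictly* $\Lambda$-improving if the inequality is strict whenever $P\mu\ne\mu$. In the first case some optimal labeling extends $y_A$, and in the second all of them do.

For BLP and FLP one has $P(\Lambda)\subset\Lambda$, and the *two-phase method* [23, §2.9] finds in polynomial time a strictly improving overwrite that eliminates the most labels. Its assignment contains that of every other strictly improving overwrite. Indeed, two such overwrites both agree with an optimal labeling, so their composition is again a strictly improving overwrite.

### 1.3 Half-Integral Relaxations

Adjoin an undecided label $*$ to every label set. Define commutative idempotent operations by
$$a\sqcap *=*,\qquad a\sqcup *=a,\qquad a\sqcap b=a\sqcup b=*\quad\text{for distinct }a,b\ne *.$$
They act on vectors coordinatewise.

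**Definition 1.1.** A *half-integral relaxation* of $E_f$ consists of a finite node set $\mathcal W\supset\mathcal V$ and a function $g\colon\prod_{s\in\mathcal W}(\mathcal X_s\cup\{*\})\to\mathbb R$ such that, for all $z,z'$ and all $x\in\mathcal X$,
$$g(z\sqcap z')+g(z\sqcup z')\le g(z)+g(z'),\tag{1}$$
$$E_f(x)=\min\{g(z)\mid z_{\mathcal V}=x,\ z\text{ contains no }*\}.\tag{2}$$

For $\mathcal W=\mathcal V$ these are the $k$-submodular relaxations, called *bisubmodular* when there are two labels. The roof dual of any quadratization is also an example, with $*$ standing for $\frac12$ [16, §4]. That roof dual may have a gap even after all original variables are fixed.

A minimizer $y$ of $g$ gives the *weak assignment* $y_A$, where $A=\{s\in\mathcal V\mid y_s\ne *\}$. By (1), the minimizers are closed under $\sqcap$. The meet of all minimizers gives the *strong assignment*, with which every minimizer agrees.

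## 2 Comparison Theorems

### 2.1 The Star Relaxation

**Definition 2.1.** The *star polytope* $\Lambda^\star$ consists of the vectors $\mu$ with $\mu_\varnothing=1$ that satisfy the following condition. For every node $s$ there is a probability distribution $\nu_s$ on $\mathcal X$ whose marginal on each hyperedge $c\ni s$ is $\mu_c$.

This is a cluster relaxation of the usual kind [26, 27], with one cluster per node. It lies inside the BLP polytope.

Fix a half-integral relaxation $g$ and a weak assignment $y_A$. For $S\subset A$ let
$$\rho(S)=\min\{g(z)\mid z_S=y_S,\ z_s=*\text{ for all }s\in\mathcal V\setminus S\}.$$
Applying (1) to minimizers for two sets shows that $\rho$ is submodular. Its increments control changes of a single variable in the original energy.

**Lemma 2.2.** Let $S\subset A$ and $s\in A\setminus S$. If $x\in\mathcal X$ satisfies $x_S=y_S$ and $x_s\ne y_s$, then
$$E_f(x)-E_f(x[s\leftarrow y])\ge 2\big(\rho(S)-\rho(S+s)\big).$$

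**Theorem 2.3.** For every weak assignment $y_A$ of every half-integral relaxation there is $\eta\ge0$ such that
$$\langle f,\mu\rangle-\langle f,P\mu\rangle\ \ge\ \eta\sum_{s\in A}\big(1-\mu_s(y_s)\big)\qquad\text{for all }\mu\in\Lambda^\star.\tag{3}$$
For the strong assignment one can take $\eta>0$. Hence weak assignments are $\Lambda^\star$-improving, and strong assignments are strictly $\Lambda^\star$-improving.

*Proof.* We have $\rho(A)=\min g$. For the strong assignment, moreover, $\rho(S)>\rho(A)$ whenever $S\subsetneq A$. Choose $\eta\ge0$, positive in the strong case, such that $A$ minimizes $\rho(S)+\frac\eta2|S|$.

For a linear order $\pi$ of $A$, let $S^\pi_s$ be the set of predecessors of $s$. The *greedy vector* of $\pi$ is
$$b^\pi_s=\rho(S^\pi_s+s)-\rho(S^\pi_s).$$
Edmonds' theorem [3] states that every submodular function $\sigma$ on $2^A$ has a convex combination $b$ of its greedy vectors with $\sum_s\min(b_s,0)=\min\sigma-\sigma(\varnothing)$. Since also $\sum_sb_s=\sigma(A)-\sigma(\varnothing)$, we get $b\le0$ when $A$ minimizes $\sigma$. Taking $\sigma(S)=\rho(S)+\frac\eta2|S|$ gives a random order $\pi$ with
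$$\mathbb E_\pi\, b^\pi_s\le-\eta/2\qquad\text{for all }s\in A.$$

Now overwrite the nodes one at a time in this random order. Record the expected gain at node $s$ in the cost vector
$$f^s_c(x_c)=\mathbb E_\pi\Big(f_c\big(x[S^\pi_s\leftarrow y]_c\big)-f_c\big(x[(S^\pi_s+s)\leftarrow y]_c\big)\Big).$$
These vectors have three properties.

- The sum telescopes: $\sum_{s\in A}f^s=f-P^{\mathsf T}f$.
- The component $f^s_c$ vanishes unless $s\in c$.
- Lemma 2.2, applied to $x[S^\pi_s\leftarrow y]$, gives $E_{f^s}(x)\ge\eta\,[x_s\ne y_s]$. Both sides are zero when $x_s=y_s$.

For $\mu\in\Lambda^\star$, the last two properties give
$$\langle f^s,\mu\rangle=\mathbb E_{x\sim\nu_s}E_{f^s}(x)\ge\eta\,(1-\mu_s(y_s)).$$
Summing over $s\in A$ proves (3). If the sum on the right of (3) vanishes, then $P\mu=\mu$ by marginalization. This gives strictness when $\eta>0$. ∎

The theorem also covers methods such as [15], which fix some variables and then choose a new relaxation of the reduced energy. The reduced energy has the cost vector $P_1^{\mathsf T}f$ on the same hypergraph, and
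$$\langle f,\mu-P_1P_2\mu\rangle=\langle f,\mu-P_1\mu\rangle+\langle P_1^{\mathsf T}f,\mu-P_2\mu\rangle .$$
Thus the inequalities (3) of successive rounds add up.

### 2.2 Tractable Cases

Call a hypergraph *linear* if distinct hyperedges share at most one node.

**Corollary 2.4.** On a linear hypergraph, every weak assignment is BLP-improving and every strong assignment is strictly BLP-improving. On every other hypergraph, some binary energy has a strong assignment that is not BLP-improving.

Graphs are linear. In particular, no choice of auxiliary variables enlarges the strong assignment that QPBO finds for a quadratic energy.

The *link* of a node $s$ is the graph on $\mathcal V\setminus\{s\}$ in which two nodes are adjacent if they lie in a hyperedge together with $s$.

**Corollary 2.5.** Fix $r$. For energies whose links have treewidth at most $r$, one can find in polynomial time a partial assignment that agrees with all optimal labelings and contains the strong assignment of every half-integral relaxation. It also contains the result of any sequence of rounds of such assignments.

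This applies to all hypergraphs of bounded degree and bounded hyperedge size. The hypergraph itself may have large treewidth. For example, a grid with $2\times2$ hyperedges has links of treewidth 2.

## 3 Limits of Comparison

From now on the labels are $\pm1$, the label $*$ is written as $0$, and $\mathcal W=\mathcal V$. A cubic energy is a polynomial of degree at most three, on the hypergraph of all sets of at most three nodes.

**Definition 3.1.** An energy $E$ is *certified* if $E(\mathbf 1)=0$ and it has a bisubmodular relaxation that is positive at every point other than $\mathbf 1$.

The strong assignment of such a relaxation is the whole optimal labeling $\mathbf 1$. A dominating method must therefore solve every certified energy completely.

### 3.1 A Family of Cubic Energies

We combine two ingredients. Fix $\varepsilon\in(0,1)$.

The first is a quadratic form
$$Q(\xi)=\operatorname{avg}_e\lambda_e(\xi)^2,\qquad \xi\in\mathbb R^N,$$
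where the $\lambda_e$ are linear forms with $\|\lambda_e\|_1\le1$. Put $d_v=\operatorname{avg}_e|\lambda_{ev}|$, and discard unused coordinates so that $d_v>0$.

The second is a family of linear forms $L_i$ on $\mathbb R^J$, $i\in I$, with $\|L_i\|_1\le1$ and $\|L_i\|_\infty\le\varepsilon$. It comes with weights $w_i>0$ and numbers $\theta_j>0$. We call it a *selector* if
$$\sum_{i:\ |L_i(y)|>\varepsilon}w_i|L_{ij}|\le\theta_j\qquad\text{for all }j\in J,\ y\in[-1,1]^J.\tag{4}$$
When $\Theta=\sum_j\theta_j$ is small, this says that few of the forms can be large at the same point.

The energy has variables $u_i$ for $i\in I$ and $x_a$ for $a=(v,j)\in N\times J$. Let
$$\tau_{ie}(x)=\sum_{v,j}\lambda_{ev}L_{ij}x_{vj},\qquad h_{vj}=2d_v\theta_j .$$
Given a number $\kappa$, define
$$E(u,x)=\sum_iw_i\,\frac{1-u_i}2\Big(\kappa+9\varepsilon-\operatorname{avg}_e\tau_{ie}(x)^2\Big)+2\sum_ah_a(1-x_a).\tag{5}$$
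This energy is cubic and $E(\mathbf 1)=0$. Note that $\sum_ah_a\le2\Theta$.

**Lemma 3.2.** If $Q\le\kappa$ on $[-1,1]^N$ and (4) holds, then $E$ is certified.

*Proof.* For $x\in\{-1,0,1\}^{N\times J}$ put
$$\zeta_{ie}=\sum_{v,j}|\lambda_{ev}L_{ij}|\,[x_{vj}=0],\qquad R_{ie}=\big((|\tau_{ie}|-\zeta_{ie})_+\big)^2 .$$
Define
$$\begin{aligned}g(u,x)={}&\sum_iw_i\Big\{9\varepsilon\,\frac{1-u_i}2+[u_i=-1]\big(\kappa-\operatorname{avg}_eR_{ie}\big)-4\varepsilon\,[u_i\ne1]\operatorname{avg}_e\zeta_{ie}\Big\}\\&+\sum_ah_a\big(2(1-x_a)-[x_a=0]\big).\end{aligned}$$
At points without zeros, $g=E$. With $\xi_v=\sum_jL_{ij}x_{vj}\in[-1,1]$ we have
$$\operatorname{avg}_eR_{ie}\le\operatorname{avg}_e\tau_{ie}^2=Q(\xi)\le\kappa .\tag{6}$$

*Positivity.* Since $\zeta_{ie}\le1$, the expression in braces is zero for $u_i=1$ and at least $\varepsilon/2$ otherwise. The coefficient of $h_a$ is zero for $x_a=1$ and at least 1 otherwise. So $g>0$ away from $\mathbf 1$.

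By [1] (see also [16, Proposition 10]), a function $g$ is bisubmodular if and only if it satisfies two conditions:

- **(B1)** For every sign vector $\sigma$, the function $\beta\mapsto g((\sigma_s\beta_s)_s)$ of $0$-$1$ vectors $\beta$ is submodular.
- **(B2)** Whenever $z_s=0$, we have $\Delta_sg(z):=g(z[s\leftarrow1])+g(z[s\leftarrow-1])-2g(z)\ge0$.

*Condition (B1).* Drop the indices $i,e$ and write
$$R=\phi(\tau-\zeta)+\phi(-\tau-\zeta),\qquad \phi(r)=(r_+)^2 .$$
Both arguments $\pm\tau-\zeta$ are affine in $\beta$ with nonnegative coefficients. Since $\phi$ is convex and nondecreasing, $R$ is supermodular and nondecreasing in $\beta$. The factor $[u=-1]$ equals $\beta_u$ or $0$, so $[u=-1]R$ is supermodular.

The factor $[u\ne1]$ equals $1-\beta_u$ or $1$, and $\zeta$ is a nonnegative combination of the $1-\beta_a$. So $[u\ne1]\zeta$ is supermodular too. Both products enter $g$ with a minus sign, and all other terms are unary.

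*Condition (B2) for $u_i$.* By (6),
$$\Delta_{u_i}g=w_i\big(\kappa-\operatorname{avg}_eR_{ie}+4\varepsilon\operatorname{avg}_e\zeta_{ie}\big)\ge0 .$$

*Condition (B2) for $x_a$.* Let $a=(v,j)$, $x_a=0$ and $\alpha=|\lambda_{ev}L_{ij}|\le\varepsilon$. Setting $x_a$ to one sign raises $\tau-\zeta$ by $2\alpha$ and leaves $-\tau-\zeta$ unchanged. The other sign does the reverse. Since $\zeta\ge\alpha$, the raised values are at most $\alpha+\tau$ and $\alpha-\tau$. Convexity of $\phi$ and $|\tau|\le1$ give
$$\Delta_aR\le4\alpha\big((\alpha+\tau)_++(\alpha-\tau)_+\big)\le8\varepsilon\alpha+4\alpha\,[\,|\tau|>\varepsilon\,].$$
Since $\Delta_a\zeta=-2\alpha$, the term $-4\varepsilon[u\ne1]\zeta$ compensates for the part $8\varepsilon\alpha$. Therefore
$$\Delta_ag\ge2h_a-4\operatorname{avg}_e\Big(|\lambda_{ev}|\sum_iw_i|L_{ij}|\,[\,|\tau_{ie}|>\varepsilon\,]\Big).$$
For fixed $e$ we have $\tau_{ie}=L_i(y)$, where $y_{j'}=\sum_{v'}\lambda_{ev'}x_{v'j'}\in[-1,1]$. By (4) the inner sum is at most $\theta_j$. Hence $\Delta_ag\ge2h_a-4d_v\theta_j=0$. ∎

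The function $g$ is explicit, but its bisubmodularity rests on the two global facts (4) and (6). The rest of this section shows that a dominating method cannot avoid proving such facts.

### 3.2 The Full Local Relaxation

**Theorem 3.3.** There is a certified cubic energy, with at least one variable, for which the identity is the only FLP-improving overwrite.

For this energy a bisubmodular relaxation fixes every variable and the FLP criterion fixes none. The restriction to sums in [23, §4.7] therefore cannot be dropped, even if BLP is replaced by FLP. The proof is elementary and takes for $Q$ the cut function of a triangle.

### 3.3 Polynomial Time Methods

Fix $\varepsilon=1/320$, $\gamma=\varepsilon/8$ and $\kappa=33/64$. Let $K\ge\gamma^{-2}$ be a constant, and let $t\ge K+14$ be a constant power of two.

Let $\Phi$ be a 3XOR instance in variables $z$, that is, a list of parity equations on three distinct $\pm1$ variables each. Let $\Psi$ be a $K$-CSP instance in variables $y$, that is, a list of arbitrary predicates on $K$ distinct $\pm1$ variables each. We write $\Phi(z)$ and $\Psi(y)$ for the fractions of satisfied constraints.

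**Lemma 3.4.** From $\Phi$ and $\Psi$ one can construct in polynomial time an energy (5) with $8\Theta\le\varepsilon2^{-t-1}$ and the following properties.

(a) If $\max\Phi\le5/8$ and $\max\Psi\le2^{-K}e^{\gamma^2K}$, then $E$ is certified.

(b) There are $\pm1$-valued functions $u_i(y)$ and $x_a(y,z)$, each of degree at most $tK$, for which
$$E(u,x)=\Psi(y)^t\Big(\kappa+9\varepsilon-\frac{7+2\Phi(z)}{16}\Big)+2\sum_ah_a(1-x_a).\tag{7}$$

**Theorem 3.5.** It is NP-hard to distinguish certified cubic energies from cubic energies with $\min E<0=E(\mathbf 1)$. Consequently, unless P = NP, no polynomial time algorithm returns, for every cubic energy, a persistent assignment as large as the strong assignment of every bisubmodular relaxation.

*Proof.* We use two gap reductions from SAT.

- Håstad [11]: satisfiable formulas give $\max\Phi\ge7/8$, and unsatisfiable ones give $\max\Phi\le5/8$.
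- Samorodnitsky and Trevisan [21]: for every large $K$, satisfiable formulas give $\max\Psi\ge1/2$, and unsatisfiable ones give $\max\Psi\le2^{-K+O(\sqrt K)}$.

Choose $K\ge\gamma^{-2}$ so that the last bound is at most $2^{-K}e^{\gamma^2K}$. Apply both reductions to the same formula and construct $E$ by Lemma 3.4.

If the formula is unsatisfiable, $E$ is certified. If it is satisfiable, take $\Phi(z)\ge7/8$ and $\Psi(y)\ge1/2$. Then $(7+2\Phi(z))/16\ge35/64=\kappa+10\varepsilon$, and (7) gives
$$\min E\le-\varepsilon2^{-t}+8\Theta<0 .$$

In the first case the algorithm must return the complete labeling $\mathbf 1$. In the second it cannot, because $\mathbf 1$ is not optimal. ∎

### 3.4 General Linear and Semidefinite Relaxations

Let $\Lambda_n$ be a relaxation for cubic energies on $n$ nodes. We assume that it lies inside the FLP polytope. This costs $O(n^3)$ inequalities and keeps improving mappings improving.

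The *LP size* of $\Lambda_n$ is the least number of inequalities describing a polyhedron that has $\Lambda_n$ as a linear image. Its *SDP size* is the least $r$ such that $\Lambda_n$ is a linear image of an affine section of the cone of $r\times r$ positive semidefinite matrices.

**Theorem 3.6.** Suppose that the strong assignment of every bisubmodular relaxation of every cubic energy on $n$ nodes is $\Lambda_n$-improving. Then the LP size of $\Lambda_n$ is $2^{n^{\Omega(1)}}$ and its SDP size is $n^{\omega(1)}$.

In particular, no fixed level of the Sherali–Adams or Lasserre hierarchy suffices.

## 4 Conclusions

Every assignment found by a half-integral method is a consequence of inequalities that each involve the terms around a single node. When the links have bounded treewidth, one polynomial time method therefore does at least as well as every choice of relaxation. On general hypergraphs no such method exists for cubic energies unless P = NP, although one exists for all quadratic energies.

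**Open Questions.** The lower bounds use general bisubmodular relaxations. We do not know whether quadratizations alone can be dominated in polynomial time on all hypergraphs. The constants in §3 are very large, and the size of the smallest example for Theorem 3.3 is unknown. It also remains to describe the hypergraphs on which FLP is enough, as Corollary 2.4 does for BLP.

## Appendix A. Proofs

### A.1 Comparison Theorems

*Proof of Lemma 2.2.* We use the double join from Kolmogorov's autarky proof [16, Proposition 12], with a constrained minimizer in place of a global one.

Let $a$ attain the minimum in (2) for $x$, and let $z$ attain $\rho(S+s)$. Put $a'=a\sqcup z$ and $a''=a'\sqcup z$. The vector $a'$ has $*$ exactly where $z$ has a proper label different from that of $a$, and $a''$ takes the label of $z$ there. Hence $a''$ contains no $*$, and $a''_{\mathcal V}=x[s\leftarrow y]$.

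On $\mathcal V$, both $a\sqcap z$ and $a'\sqcap z$ equal $y$ on $S$ and $*$ elsewhere. So $g$ is at least $\rho(S)$ at both points. Two applications of (1) give
$$E_f(x[s\leftarrow y])\le g(a'')\le g(a')+\rho(S+s)-\rho(S)\le g(a)+2\big(\rho(S+s)-\rho(S)\big).$$
Since $g(a)=E_f(x)$, the claim follows. ∎

*Proof of Corollary 2.4.* In a linear hypergraph, the hyperedges containing $s$ are disjoint outside $s$. Given a BLP point $\mu$, draw $x_s$ from $\mu_s$, and then draw the parts $x_{c\setminus\{s\}}$ independently from $\mu_c(\cdot\mid x_s)$. Label the other nodes arbitrarily. This defines $\nu_s$, so the BLP polytope equals $\Lambda^\star$ and Theorem 2.3 applies.

Conversely, let two distinct hyperedges $c,c'$ both contain the nodes $s\ne s'$. Use labels $\pm1$ and put
$$f_c=|\mathcal V|\,[x_s\ne x_{s'}],\qquad f_{c'}=-|\mathcal V|\,[x_s\ne x_{s'}],\qquad f_v=\tfrac12(1-x_v)\ \ (v\in\mathcal V).$$
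All other terms are zero. The energy is $\frac12\sum_v(1-x_v)$, and the same formula defines a bisubmodular relaxation with strong assignment $\mathbf 1$.

There is a BLP point with uniform unary marginals in which $x_s=x_{s'}$ under $\mu_c$ and $x_s\ne x_{s'}$ under $\mu_{c'}$. Its value is $-|\mathcal V|/2<0=E_f(\mathbf 1)$. So the overwrite by $\mathbf 1$ is not BLP-improving. ∎

*Proof of Corollary 2.5.* For each $s$, compute a tree decomposition of its link of width at most $r$ [2], and add $s$ to every bag. Add all bags and their subsets to $\mathcal E$, giving the new hyperedges zero cost. The FLP polytope of the enlarged hypergraph has a description of polynomial size.

For an original hyperedge $c\ni s$, the set $c\setminus\{s\}$ is a clique of the link. So $c$ lies in one of the bags for $s$. By the junction tree theorem [26], consistent distributions on the bags of a tree decomposition are marginals of one distribution. Hence every point of the new polytope restricts to a point of $\Lambda^\star$.

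Inequality (3) therefore holds on the new polytope, and every strong assignment is strictly improving for it. The same holds for sequences of rounds. The two-phase method returns an assignment containing all of them. ∎

### A.2 The Full Local Relaxation

*Proof of Theorem 3.3.* We first find a certified energy with negative FLP value.

Take $N=\{1,2,3\}$ and the three forms $(\xi_v-\xi_{v'})/2$. The function $Q$ is convex, and a cut contains at most two edges of a triangle. Thus $Q\le\kappa:=2/3$ on the cube.

Let $\varepsilon=1/30$, $J=\{1,\dots,m\}$ with $m\ge30$, and $I=\{\pm1\}^m$. Put $L_i(y)=\langle i,y\rangle/m$ and $w_i=2^{-m}$. Hoeffding's inequality gives (4) with $\theta_j=2e^{-\varepsilon^2m/2}/m$. By Lemma 3.2 the energy (5) is certified.

Let all unary and pairwise marginals of $\mu$ be uniform. On a triple $c$ put
$$\mu_c(z_c)=\tfrac18\Big(1+M_c\prod_{s\in c}z_s\Big).$$
This is an FLP point for any numbers $M_c\in[-1,1]$. For $c=\{u_i,x_{vj},x_{v'j'}\}$, choose $M_c=-i_ji_{j'}$ if $v=v'$ and $M_c=i_ji_{j'}$ otherwise. For all other triples take $M_c=0$.

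With these signs, every cubic monomial of $(1-u_i)\tau_{ie}^2$ contributes the absolute value of its coefficient. The relaxed value of this polynomial is thus $\|\tau_{ie}\|_1^2=1$. Consequently
$$\langle f,\mu\rangle\le\tfrac12(\kappa+9\varepsilon-1)+4\Theta=-\tfrac1{60}+8e^{-\varepsilon^2m/2},$$
which is negative for large $m$.

Now choose a certified cubic energy with negative FLP value and the fewest variables. It has at least one variable. Suppose that an overwrite $p$ on a nonempty set $A$ is FLP-improving. Then $E(p(\mathbf 1))\le0$, so $p$ assigns $1$ to all of $A$. Substituting these values gives a certified energy with fewer variables. Its FLP value is still negative, since $\langle f,P\mu\rangle\le\langle f,\mu\rangle$ for every $\mu$. This contradicts minimality. ∎

### A.3 Construction for the Hardness Results

*Proof of Lemma 3.4.*

**The form $Q$.** Write each equation $q$ of $\Phi$ as $l_1l_2l_3=-1$, where the $l$'s are variables or negated variables. The coordinates of $\xi$ are the variables of $\Phi$, one variable $\xi_0$, and four variables $\xi_{q,1},\dots,\xi_{q,4}$ for each equation. Let $H_1,\dots,H_4$ be the rows of the $4\times4$ Sylvester–Hadamard matrix, and put
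$$\lambda_{q,r}(\xi)=\tfrac18\big\langle H_r,(\xi_0,l_1,l_2,l_3)\big\rangle+\tfrac12\xi_{q,r}.$$

Let $\xi(z)$ extend $z$ by $\xi_0=1$ and by the signs $\xi_{q,r}$ that maximize $|\lambda_{q,r}|$, taking $+1$ in a tie. Each coordinate of $\xi(z)$ depends on at most three variables.

If $q$ is violated, then $(1,l_1,l_2,l_3)$ is a row of the matrix. The four inner products have absolute values $4,0,0,0$, and $\operatorname{avg}_r\lambda_{q,r}^2=7/16$. If $q$ is satisfied, all four have absolute value 2 and the average is $9/16$. Hence
$$Q(\xi(z))=\frac{7+2\Phi(z)}{16}.$$
Since $Q$ is even and convex, its maximum on the cube is attained at some $\xi(z)$. So $\max\Phi\le5/8$ implies $Q\le33/64=\kappa$.

**The selector.** Let $\Psi$ have $m$ constraints. A *view* $\omega$ is a constraint together with a satisfying assignment $(\omega_j)$ of its $K$ variables. Let $\Omega$ be the set of views and $J$ the set of variables occurring in them. Put $\ell_\omega(y)=\frac1K\sum_j\omega_jy_j$, where $j$ runs over the variables of $\omega$.

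For $i=(\omega^1,\dots,\omega^t)\in I=\Omega^t$ define
$$L_i=\frac1t\sum_{r=1}^t\ell_{\omega^r},\qquad w_i=m^{-t},\qquad \theta_j=\frac{2\cdot4^{-t}}m\sum_{\omega}|\ell_{\omega j}| .$$
Then $\|L_i\|_1\le1$ and $\|L_i\|_\infty\le1/K\le\varepsilon$. Since $|\Omega|\le2^Km$ and $t\ge K+14$,
$$8\Theta\le2^{K+4}4^{-t}\le\varepsilon2^{-t-1}.$$
All these data are rational and computable in polynomial time.

**Part (a).** By Lemma 3.2, it remains to verify (4). Fix $y\in[-1,1]^J$ and draw independent signs with means $\gamma y_j$. The expected value of $\Psi$ at this random point is
$$\frac{2^{-K}}m\sum_\omega\prod_j(1+\gamma\omega_jy_j)\le2^{-K}e^{\gamma^2K}.$$
Using $1+r\ge e^{r-r^2}$ for $|r|\le1/2$, and repeating the argument for $-y$, we obtain
$$\sum_\omega e^{\pm\gamma K\ell_\omega(y)}\le m\,e^{2\gamma^2K}.\tag{8}$$

Fix a position $r$ and the view $\omega^r$. If $|L_i(y)|>\varepsilon$, the sum of the other $t-1$ forms exceeds $t\varepsilon-1\ge4\gamma t$ in absolute value. By (8) and Markov's inequality, the number of such choices of the other views is at most
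$$2m^{t-1}e^{2\gamma^2K(t-1)-4\gamma^2Kt}\le2m^{t-1}e^{-2t}\le2m^{t-1}4^{-t}.$$
Since $|L_{ij}|\le\frac1t\sum_r|\ell_{\omega^rj}|$, the left side of (4) is at most
$$m^{-t}\cdot2m^{t-1}4^{-t}\sum_\omega|\ell_{\omega j}|=\theta_j .$$

**Part (b).** Put $x_{vj}=\xi_v(z)\,y_j$. Put $u_i=-1$ if all $t$ views in $i$ agree with $y$, and $u_i=1$ otherwise. These functions depend on at most 4 and $tK$ variables respectively.

If $u_i=-1$, then $L_i(y)=1$ and $\tau_{ie}(x)=\lambda_e(\xi(z))$. The total weight of such indices $i$ is $\Psi(y)^t$. Substituting into (5) gives (7). ∎

### A.4 Linear and Semidefinite Lower Bounds

A *pseudo-expectation* of degree $2D$ is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2D$ on the cube, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}F^2\ge0$ whenever $\deg F\le D$.

For a nonnegative function $F$ of $n_0$ variables, let $M^F_n$ be the matrix with entries $F(x_S)$. Its rows are the $n_0$-element sets $S\subset\{1,\dots,n\}$ and its columns are the labelings $x\in\{\pm1\}^n$. Let $\deg_+F$ be the least $d$ such that $F$ is a sum of nonnegative functions of $d$ variables each.

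We use the following known results.

- **(F1)** [9, 22, 25] For fixed $K\ge3$ and all large $m$, there are a 3XOR instance $\Phi$ and a $K$-CSP instance $\Psi$, each with $m$ variables and $O(m)$ constraints, such that $\max\Phi\le5/8$ and $\max\Psi\le4K2^{-K}$. Each has a pseudo-expectation of degree $\Omega(m)$ under which its value is 1.
- **(F2)** [17, Theorem 1.7] There are constants $c,C>0$ such that, if $F$ has mean 1 and $n\ge n_0^C$, then $M_n^F$ has nonnegative rank at least $2^{c(\deg_+(F+1/n_0)-8\deg F)}$. The cited theorem concerns a matrix with entries $F(G(\alpha_1,\beta_1),\dots,G(\alpha_{n_0},\beta_{n_0}))$, for a gadget $G$ on an alphabet of size polynomial in $n_0$. That matrix occurs in $M_n^F$: take nodes $(s,\alpha)$, rows $S=\{(s,\alpha_s)\}_s$ and columns $x_{(s,\alpha)}=G(\alpha,\beta_s)$.
- **(F3)** [18, Theorem 1.8] If the sum-of-squares degree of $F$ is $d+2$, then for $n\ge2n_0$ the matrix $M^F_n$ has positive semidefinite rank at least $C_F(n/\log n)^{d/4}$, where $C_F>0$.
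- **(F4)** [4, 7, 28] Evaluate finitely many affine functions that are nonnegative on $\Lambda$ at finitely many points of $\Lambda$. If $\Lambda$ has LP size $r$, the resulting matrix has nonnegative rank at most $r+1$. If $\Lambda$ has SDP size $r$, it has positive semidefinite rank at most $r+1$.

*Proof of Theorem 3.6.* Let $E$ be a certified cubic energy on $n_0\le n$ variables. For every $S$ and $\eta>0$, the energy
$$E(x_S)+\eta\sum_{s\notin S}(1-x_s)$$
is certified. By assumption the overwrite by $\mathbf 1$ is $\Lambda_n$-improving for it, so its relaxed value is nonnegative on $\Lambda_n$. Letting $\eta\to0$ gives the same for $E(x_S)$. By (F4), it suffices to bound the ranks of $M^E_n$ for suitable $E$.

Fix $K\ge\gamma^{-2}$ with $4K\le e^{\gamma^2K}$. Apply Lemma 3.4 to the instances in (F1). The resulting energy $E$ is certified and has $n_0=m^{\Theta(1)}$ variables. Its mean $\bar E$ satisfies $0<\bar E\le2^{Kt}+1$.

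Let $\tilde{\mathbb E}$ be the product of the two pseudo-expectations. It is a pseudo-expectation in $(y,z)$ of degree $2D=\Omega(m)$, because its moment matrix is a principal submatrix of a tensor product of positive semidefinite matrices. We apply it to (7), for large $m$.

- Since $t$ is a power of two, repeated use of Cauchy–Schwarz gives $\tilde{\mathbb E}\,\Psi^t\ge1$.
- The second factor depends only on $z$, and its value is $\kappa+9\varepsilon-9/16\le-\varepsilon$.
- Since $1+x_a=(1+x_a)^2/2$, we have $\tilde{\mathbb E}(1-x_a)\le2$.

Together these give $\tilde{\mathbb E}\,E(u,x)\le-\varepsilon+8\Theta\le-\varepsilon/2$. The substitution multiplies degrees by at most $tK$. Hence for $0\le\eta\le\varepsilon/4$, the function $E+\eta$ is not a sum of squares of polynomials of degree at most $D/(tK)$.

In particular the sum-of-squares degree of $E$ is $\Omega(m)$. Since $m$ can be any large constant, (F3) gives the bound $n^{\omega(1)}$ on the SDP size.

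A nonnegative function of $d$ variables is the square of a polynomial of degree at most $d$. For large $m$ we have $\bar E/n_0\le\varepsilon/4$, and therefore $\deg_+(E/\bar E+1/n_0)=\Omega(m)$. Given $n$, choose $m=n^{\Omega(1)}$ with $n_0^C\le n$. Then (F2) gives the bound $2^{\Omega(m)}=2^{n^{\Omega(1)}}$ on the LP size. ∎
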